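# A Short Proof of Concentration for Gibbs Measures with Estimated Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

When the loss defining a Gibbs measure is estimated by simulation, pseudo-marginal samplers target a perturbed measure. The main theorem of Frazier, Knoblauch and Drovandi (2024) gives a concentration rate for this measure in terms of the bias and variance of the loss estimator. We show that the theorem is false under its printed assumptions. We then prove its conclusion, at the same rate, under two further conditions, neither of which can be removed. The proof has three steps and uses only the inequalities of Jensen and Cauchy–Schwarz. We also give a brief proof of the accompanying fixed-sample approximation theorem. For the maximum mean discrepancy and the $\beta$-divergence, we verify the new conditions and find that order $n^{3/2}$ pseudo-observations suffice for $\sqrt n$-concentration of the loss.

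## 1 Introduction

Gibbs measures update a prior through a loss in place of a likelihood (Bissiri et al., 2016). This freedom is often used to obtain robustness, for instance through the $\beta$-divergence (Ghosh and Basu, 2016) or the maximum mean discrepancy (Chérief-Abdellatif and Alquier, 2020). Both losses contain integrals against the model, which are usually estimated from $m$ pseudo-observations. Doing so changes the target of the sampler, so one needs to know how large $m$ must be for that target to concentrate.

Frazier, Knoblauch and Drovandi (2024), hereafter FKD, address this question in their main result, Theorem 2. Their proof combines a variational bound for the exact Gibbs measure, a Taylor bound for the exponentiated loss, a total variation estimate for fixed data, and a decomposition of the risk.

This paper gives a shorter proof, with one unavoidable qualification: **the theorem cannot be proved as printed, because it is false.** There are two independent obstructions, and we give a counterexample for each. We exclude them by two added assumptions. The first states a uniformity in the parameter that the original proof uses without deriving it. The second controls rare, severe underestimates of the loss. Under these assumptions, the original conclusion follows without any of the four ingredients above.

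## 2 Motivation and Setup

Let $y_{1:n}\sim P_0$ be the data, $\{P_\theta:\theta\in\Theta\}$ a model with $\Theta\subseteq\mathbb R^d$, and $\Pi$ a prior probability measure with density $\pi$. A real-valued loss $\mathsf L_n(\theta)$ is estimated by $\mathsf L_{m,n}(\theta)$, an integrable function of independent draws $U_1,\dots,U_m\sim P_\theta$. We write $\mathbb E_U$ for expectation over these draws, and $\mu(f)=\int f\,\mathrm d\mu$. All losses are jointly measurable, and the learning rate $\omega>0$ is fixed.

### 2.1 Exact and Implicit Gibbs Measures

The exact Gibbs measure $\Pi_n$ and the implicit target $\overline\Pi$ of a pseudo-marginal sampler (Andrieu and Roberts, 2009) have densities

$$
\pi_n=\frac{e^{-\omega\mathsf L_n}\,\pi}{Z_n},\qquad 
\overline\pi=\frac{\mathbb E_U[e^{-\omega\mathsf L_{m,n}}]\,\pi}{\overline Z},
$$

where both normalisers are taken to be finite. The two are related by

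$$
\overline\pi=\frac{w\,\pi_n}{\Pi_n(w)},\qquad 
w(\theta)=\mathbb E_U\exp\big[-\omega\{\mathsf L_{m,n}(\theta)-\mathsf L_n(\theta)\}\big].\tag{1}
$$

### 2.2 Existing Arguments

For exact losses, FKD follow the variational approach of Alquier et al. (2016), Chérief-Abdellatif and Alquier (2020), and Matsubara et al. (2022). We instead bound the density $\pi_n$ pointwise. The required lower bound on $Z_n$, obtained by restricting the prior and applying Jensen's inequality, is classical (Ghosal et al., 2000). Changing measure through Hölder's inequality is familiar from PAC-Bayesian theory (Bégin et al., 2016; Alquier and Guedj, 2018). We claim neither device as new.

For estimated losses, the fixed-data result belongs to the stability theory of Lie et al. (2018) and Sprungk (2020). Representation (1) appears in Lu et al. (2026), who obtain a total variation bound of order $n^2/m$ for unbiased Monte Carlo losses under an analyticity condition on the cumulant generating function.

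A later revision of FKD (Frazier et al., 2026) already replaces the variance conditions for concentration by an exponential moment condition. That condition averages over the data as well as the pseudo-observations, whereas ours concerns the simulation error given the data. All theorem and equation numbers attributed to FKD refer to the 2024 version.

### 2.3 Motivating Example

Let $\Pi$ be uniform on the unit ball of $\mathbb R^{12}$, let $P_\theta=\mathcal N(\theta,I)$, and let the data be independent $\mathcal N(0,I)$ vectors with sample mean $\bar y$. Take $\mathsf L_n(\theta)=n\|\theta-\bar y\|^2$, so that $\Pi_n$ is the Bayes posterior when $\omega=1/2$. Let $E$ be the event that $U_1$ has the largest first coordinate among $U_1,\dots,U_m$. It has probability $1/m$, so

$$
\mathsf L_{m,n}(\theta)=\frac{m}{m-1}\,\mathsf L_n(\theta)\,\mathbb 1_{E^c}\tag{2}
$$

is nonnegative and unbiased, with variance $\mathsf L_n^2/(m-1)$. For $m=n^3$, this variance tends to zero uniformly in $\theta$, almost surely.

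However, the event $E$ contributes the constant $n^{-3}$ to $\mathbb E_U e^{-\omega\mathsf L_{m,n}}$, while the remainder has prior integral $O(n^{-6})$. Hence $\overline\Pi$ converges in total variation to the *prior*. Appendix A.1 checks that this example satisfies every assumption of FKD.

## 3 A Shorter Asymptotic Theory

### 3.1 Preliminaries

We write $X_n=O_p(a_n)$ when $X_n/a_n$ is bounded in $P_0$-probability. We write $X_n\asymp a_n$ when, almost surely, this ratio eventually lies between two positive constants. Further, $x^+=\max\{x,0\}$.

Assumptions 1–4 below are those of FKD, and we point out where we follow their proofs in place of their wording. Assumptions 5 and 6 are our additions.

### 3.2 Approximation (fixed $n$, large $m$)

**Assumption 1.** There are constants $C,\kappa_1,\kappa_2>0$ and $m_0$, and functions $\sigma_n^2:\Theta\to[0,\infty)$ that may depend on the data, such that for all $m\ge m_0$ and all $\theta$:

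1. $\mathbb E_U\mathsf L_{m,n}(\theta)-\mathsf L_n(\theta)\le C\sigma_n^2(\theta)m^{-\kappa_1}$;
2. $\operatorname{Var}_U\mathsf L_{m,n}(\theta)\le C\sigma_n^2(\theta)m^{-\kappa_2}$.

**Assumption 2.** For each $n$, both $\|\theta\|^2$ and $(1+\|\theta\|^2)\sigma_n^2(\theta)$ are integrable under $\Pi$ and $\Pi_n$.

FKD print Assumption 2 with a single exponent $p\ge1$, but use it for all exponents in $[0,2]$. Their proof of the next theorem also uses nonnegativity of the estimated loss, in their Lemma 4, and a two-sided bias bound, in their (15). We make both explicit.

**Theorem 1.** *Fix $y_{1:n}$. Suppose that Assumptions 1 and 2 hold, with the bias bounded in absolute value, and that $\mathsf L_{m,n}\ge0$. Then for every $\xi\in[0,2]$, as $m\to\infty$,*

$$
\int_\Theta\|\theta\|^\xi\,|\overline\pi-\pi_n|\,\mathrm d\theta=O\big(m^{-\min\{\kappa_1,\kappa_2\}}\big).
$$

The cases $\xi=0$ and $\xi=1$ control the total variation distance and the difference of the means. The implied constant contains $1/Z_n$, which is at least of order $n^6$ in Section 2.3. This factor is lost when FKD let $n$ grow in their (25). Our concentration proof does not use Theorem 1.

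### 3.3 Concentration (large $n$, large $m$)

Now let $m=m(n)$. Suppose that $\mathsf L(\theta)=\lim_n\mathbb E_{P_0}[\mathsf L_n(\theta)/n]$ exists and is minimised at $\theta_0$. Define the excess loss $R=\mathsf L-\mathsf L(\theta_0)\ge0$.

**Assumption 3.** For each $\delta>0$, $\inf_{\|\theta-\theta_0\|\ge\delta}R(\theta)>0$. There is a function $\gamma\ge0$ with $\Pi(\gamma^2)<\infty$ such that, for all large $n$:

1. $\mathbb E_{P_0}[\{\mathsf L_n(\theta)/n-\mathsf L(\theta)\}^2]\le C\gamma^2(\theta)/n$ for each $\theta$;
2. $\Pi_n(\mathsf L)$ and $\Pi_n(\gamma^2)$ are finite.

**Assumption 4.** The density $\pi$ is continuous and $\pi(\theta_0)>0$. For some $\alpha_1,\alpha_2,\eta_1,\eta_2>0$:

1. the set $\mathcal B_n=\{R\le\alpha_1/\sqrt n\}$ satisfies $\Pi(\mathcal B_n)\ge e^{-\alpha_2\sqrt n}$;
2. $m^{-\kappa_1}\Pi_n(\sigma_n^2)\asymp m^{-\eta_1}$ and $m^{-\kappa_2}\Pi(\sigma_n^2)\asymp m^{-\eta_2}$.

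Assumption 4(1) is misprinted in FKD, and we have taken it from the proof of their Lemma 3. The rate they assert is

$$
r_n=\min\{\sqrt n,\ m^{\min\{\eta_1,\eta_2\}}\}.
$$

Assumption 3(1) controls the sampling error one parameter value at a time. The proof of FKD's Lemma 3 applies the resulting bound to all $\theta$ simultaneously. It also treats the averages of $\gamma$ under $\Pi_n$ and $\Pi(\cdot\mid\mathcal B_n)$ as bounded in $n$. Our first addition supplies this uniformity.

**Assumption 5.** There are random variables $T_n\ge0$ with $T_n=O_p(1)$ such that

$$
|\mathsf L_n(\theta)-n\mathsf L(\theta)|\le\sqrt n\,T_n\gamma(\theta)\quad\text{for all }\theta.
$$

Moreover, $\Pi(\gamma\mid\mathcal B_n)$ and $\Pi_n(\gamma^2)$ are finite, and are $O(1)$ and $O_p(1)$ respectively.

The second addition excludes the behaviour seen in Section 2.3.

**Assumption 6.** The quantity $W_n=\Pi_n(w^2)^{1/2}$ satisfies at least one of the following:

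1. $W_n=O_p(\sqrt n/r_n)$;
2. $\gamma$ is bounded and $(\log W_n)^+=O_p(n/r_n)$.

In particular, $W_n=O_p(1)$ is always enough. FKD interpret $\sigma_n^2$ as a kind of sub-Gaussian variance proxy. If $C\sigma_n^2m^{-\kappa_2}$ really is such a proxy, $\sigma_n^2$ is constant in $\theta$, and the bias bound is two-sided, then

$$
\log w\le C\sigma_n^2\big(\omega m^{-\kappa_1}+\tfrac12\omega^2m^{-\kappa_2}\big).
$$

In that case, Assumption 6 follows from Assumption 4(2).

#### 3.3.1 Posterior Concentration

Let $b_n=\Pi_n\{(\mathbb E_U\mathsf L_{m,n}-\mathsf L_n)^+\}$ be the posterior-averaged upward bias, and set

$$
V_n=W_ne^{\omega b_n},\qquad A_n=\alpha_1+\alpha_2/\omega+T_n\Pi(\gamma\mid\mathcal B_n).
$$

**Theorem 2.** *Under Assumptions 4(1) and 5, whenever $V_n<\infty$,*

$$
\overline\Pi(R)\le\frac{A_n+T_n\min\{\sup\gamma,\ V_n\Pi_n(\gamma^2)^{1/2}\}}{\sqrt n}+\frac{2\log V_n}{\omega n}.\tag{3}
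$$

*Consequently, under Assumptions 1–6, every sequence $M_n\to\infty$ satisfies*

$$
P_0\left(\int_\Theta|\mathsf L(\theta)-\mathsf L(\theta_0)|\,\overline\pi(\theta)\,\mathrm d\theta>\frac{M_n}{\min\{\sqrt n,\ m^{\min\{\eta_1,\eta_2\}}\}}\right)\longrightarrow0.\tag{4}
$$

Statement (4) is exactly the conclusion of FKD's Theorem 2. As in their setting, the data may be dependent, the estimator may be biased, $\omega$ is arbitrary, and $\Theta$, $\gamma$ and the losses may be unbounded. The losses need not be nonnegative.

**Corollary 1.** *Under Assumptions 1–6, suppose that $\|\theta-\theta_0\|\le cR(\theta)^\alpha$ near $\theta_0$ for some $c,\alpha>0$. If $M_n\to\infty$ and $M_n/r_n\to0$, then*

$$
\overline\Pi\{\|\theta-\theta_0\|>c(M_n/r_n)^\alpha\}=O_p(1/M_n).
$$

#### 3.3.2 The Added Assumptions Cannot Be Removed

**Proposition 1.** *Fix $\omega>0$.*

1. *Let $\delta_n\in(0,1]$ with $\sqrt n\,\delta_n\to\infty$. There is an example satisfying Assumptions 1–5, with $\gamma=1$, $r_n=\sqrt n$ and $(\log W_n)^+=O_p(n\delta_n)$, in which $\overline\Pi(R)>\delta_n/2$ for all large $n$ and all data.*
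2. *There is an example satisfying Assumptions 1–4 and 6, with $\mathsf L_{m,n}=\mathsf L_n$ and $r_n=\sqrt n$, in which $\overline\Pi(R)\ge(8+4/\omega)^{-1}$ with probability at least $1/2$ for every $n\ge4$.*

*In both examples, (4) fails.*

Either part disproves FKD's Theorem 2 as printed, and the second also disproves their Lemma 3. The first shows that Assumption 6(2) is sharp: if $n/r_n$ is multiplied by any diverging sequence, (4) can fail.

## 4 Applications

We verify the added assumptions for two of the losses studied by FKD. In this section, the observations are independent and identically distributed.

### 4.1 Maximum Mean Discrepancy

Let $k$ be a measurable positive-definite kernel with separable reproducing kernel Hilbert space $\mathcal H$. Write $\mu_\theta$, $\mu_n$ and $\hat\mu$ for the mean embeddings of $P_\theta$, of the empirical measure of the data, and of the empirical measure of the pseudo-observations. Take

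$$
\mathsf L_n=n\|\mu_\theta-\mu_n\|_{\mathcal H}^2,\qquad \mathsf L_{m,n}=n\|\hat\mu-\mu_n\|_{\mathcal H}^2 .
$$

Up to a term free of $\theta$, these are $n$ times the losses in FKD. The factor is needed, since without it $\mathsf L\equiv0$ and Assumption 3 fails.

**Lemma 1.** *If $\sup_yk(y,y)\le K$, then Assumption 1 holds with $\sigma_n^2=n^2$ and $\kappa_1=\kappa_2=1$, and Assumption 5 holds with $\gamma=1$. Moreover, $b_n\le Kn/m$ and $\log W_n\le8\omega^2K^2n^2/m$.*

### 4.2 The $\beta$-divergence

For $\beta>0$ and model densities $p_\theta$, take

$$
\mathsf L_{m,n}=\frac nm\sum_{j=1}^mp_\theta^\beta(U_j)-\Big(1+\frac1\beta\Big)\sum_{i=1}^np_\theta^\beta(y_i),\qquad \mathsf L_n=\mathbb E_U\mathsf L_{m,n}.
$$

**Lemma 2.** *Suppose that $\Theta$ is bounded, that $p_\theta^\beta\le K$, and that $|p_\theta^\beta(y)-p_{\theta'}^\beta(y)|\le F(y)\|\theta-\theta'\|$ with $\mathbb E_{P_0}F^2(y_1)<\infty$. Then Assumption 1 holds with $\sigma_n^2=n^2$ and $\kappa_1=\kappa_2=1$, and Assumption 5 holds with $\gamma=1$. Moreover, $b_n=0$ and $\log W_n\le\omega^2K^2n^2/(8m)$.*

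With these choices of $\sigma_n^2$, $\kappa_1$ and $\kappa_2$, Assumption 4(2) forces $n^2/m$ to be bounded, so Assumption 6 holds. In the settings of Lemmas 1 and 2, conclusion (4) therefore follows from Assumptions 1–4.

Inequality (3) gives more. In either setting, Assumption 4(1) alone yields

$$
\overline\Pi(R)=O_p\big(n^{-1/2}+n/m\big).
$$

Thus $m\asymp n^{3/2}$ suffices for the $\sqrt n$ rate. For the $\beta$-divergence, FKD arrive at $m\asymp n^{5/2}$.

## 5 Discussion

The proof is short because it does not try to show that the implicit and exact measures are close. The exact measure satisfies an exponential moment bound for the excess loss, and such a bound survives reweighting at a cost logarithmic in the size of the weights. This also explains why concentration can hold with fewer pseudo-observations than the total variation bound of Lu et al. (2026) calls for.

For losses bounded below, bias and variance are enough to control the approximation when the data are fixed. They are not enough when $n$ grows, because a rare underestimate of the loss can outweigh the normalising constant. We have verified the added conditions for two losses. We have not done so for the kernel density estimator considered by FKD.

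## References

- Alquier, P. and B. Guedj (2018). Simpler PAC-Bayesian bounds for hostile data. *Machine Learning* 107(5), 887–902.
- Alquier, P., J. Ridgway, and N. Chopin (2016). On the properties of variational approximations of Gibbs posteriors. *Journal of Machine Learning Research* 17, 1–41.
- Andrieu, C. and G. O. Roberts (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics* 37(2), 697–725.
- Bégin, L., P. Germain, F. Laviolette, and J.-F. Roy (2016). PAC-Bayesian bounds based on the Rényi divergence. In *Artificial Intelligence and Statistics*. PMLR.
- Bissiri, P. G., C. C. Holmes, and S. G. Walker (2016). A general framework for updating belief distributions. *Journal of the Royal Statistical Society B* 78(5), 1103–1130.
- Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Chérief-Abdellatif, B.-E. and P. Alquier (2020). MMD-Bayes: Robust Bayesian estimation via maximum mean discrepancy. In *Symposium on Advances in Approximate Bayesian Inference*, 1–21. PMLR.
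- Frazier, D. T., J. Knoblauch, and C. Drovandi (2024). The impact of loss estimation on Gibbs measures. arXiv:2404.15649v1.
- Frazier, D. T., J. Knoblauch, J. Jewson, and C. Drovandi (2026). Exact sampling of Gibbs measures with estimated losses. Revised version of arXiv:2404.15649.
- Ghosal, S., J. K. Ghosh, and A. W. van der Vaart (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28(2), 500–531.
- Ghosh, A. and A. Basu (2016). Robust Bayes estimation using the density power divergence. *Annals of the Institute of Statistical Mathematics* 68, 413–437.
- Lie, H. C., T. J. Sullivan, and A. L. Teckentrup (2018). Random forward models and log-likelihoods in Bayesian inverse problems. *SIAM/ASA Journal on Uncertainty Quantification* 6(4), 1600–1629.
- Lu, Y., J. E. Lee, and G. K. Nicholls (2026). Bessel-debiased pseudo-marginal MCMC for generalised Bayesian inference. arXiv:2608.16573.
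- Matsubara, T., J. Knoblauch, F.-X. Briol, and C. J. Oates (2022). Robust generalised Bayesian inference for intractable likelihoods. *Journal of the Royal Statistical Society B* 84(3), 997–1022.
- Sprungk, B. (2020). On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* 36(5), 055015.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Appendix

## A Further Details on the Counterexamples

In both examples, $R\le1$, the parameter space is compact, $\gamma=1$, and $\sigma_n^2$ is constant in $\theta$. All integrability conditions therefore hold, including Assumption 2 for every exponent. With $\alpha_1=1$, the printed form of Assumption 4(1), namely $\Pi(R\le\alpha_1\sqrt n)\ge e^{-\alpha_1\sqrt n}$, holds as well.

### A.1 Proposition 1(1)

*Proof.* Use the model, prior and loss of Section 2.3, with $m=n^3$ and $n\ge2$. Let $D_n=\{\|\theta\|^2\le\delta_n\}$. Define $\mathsf L_{m,n}$ by (2) on $D_n$, and put $\mathsf L_{m,n}=\mathsf L_n$ elsewhere. The choice $\delta_n=1$ recovers Section 2.3.

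*The assumptions.* We have $\mathsf L=R=\|\theta\|^2$ and

$$
\sup_\theta|\mathsf L_n/n-\mathsf L|\le2\|\bar y\|+\|\bar y\|^2 .
$$

The right side has second moment $O(1/n)$, so Assumptions 3 and 5 hold.

The estimator is unbiased, with variance at most $2\mathsf L_n^2/m$ for every $m\ge2$. Hence Assumption 1 holds with $\kappa_1=\kappa_2=1$ and $\sigma_n^2=n^2(1+\|\bar y\|)^4$. Since $\bar y\to0$ almost surely, $\sigma_n^2/m\asymp m^{-1/3}$. This is Assumption 4(2) with $\eta_1=\eta_2=1/3$, and it gives $r_n=\sqrt n$. Finally, $\Pi(R\le n^{-1/2})=n^{-3}\ge e^{-3\sqrt n}$, which is Assumption 4(1).

*The weights.* Outside $D_n$, $w=1$. On $D_n$, nonnegativity of the estimator gives $\log w\le\omega\mathsf L_n\le2\omega n(\delta_n+\|\bar y\|^2)$. Thus $(\log W_n)^+=O_p(n\delta_n)$.

*The implicit measure.* Splitting on the event $E$ gives

$$
\mathbb E_Ue^{-\omega\mathsf L_{m,n}}=n^{-3}\mathbb 1_{D_n}+s,\qquad0\le s\le e^{-\omega\mathsf L_n}.
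$$

The first term has prior integral $n^{-3}\delta_n^6$. Extending the Gaussian integral to $\mathbb R^{12}$ shows that $\Pi(s)\le c_\omega n^{-6}$, whatever the data. Therefore $\overline\Pi$ is a mixture that gives $\Pi(\cdot\mid D_n)$ weight at least $1-c_\omega(n\delta_n^2)^{-3}$, which tends to one.

As $\Pi(R\mid D_n)=6\delta_n/7$, we obtain $\overline\Pi(R)>\delta_n/2$ for all large $n$. The probability in (4) then equals one for $M_n=\sqrt n\,\delta_n/2$. $\square$

### A.2 Proposition 1(2)

*Proof.* Let the prior and the law of $y_1$ be uniform on $[0,1]$, and set

$$
\mathsf L_{m,n}(\theta)=\mathsf L_n(\theta)=n\theta\,\mathbb 1\{|\theta-y_1|>1/n\}.
$$

Then $\mathsf L=R=\theta$ and $\mathbb E_{P_0}[(\mathsf L_n/n-\mathsf L)^2]\le2/n$. Also $\Pi(R\le n^{-1/2})=n^{-1/2}\ge e^{-\sqrt n}$. Take $m=n$, $\sigma_n^2=1$, and $\kappa_j=\eta_j=1$ for $j=1,2$. Assumptions 1–4 hold with $r_n=\sqrt n$, and Assumption 6 holds because $w=1$.

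We have $Z_n\le2/n+1/(\omega n)$. If $y_1\ge1/2$ and $n\ge4$, the loss vanishes on $[y_1-1/n,y_1]\subseteq[1/4,1]$. On this event, which has probability $1/2$,

$$
\overline\Pi(R)\ge\frac1{4nZ_n}\ge\frac1{8+4/\omega}.
$$

So (4) fails for $M_n=n^{1/4}$. $\square$

## B Technical Lemma

The following bound is needed only for the applications.

**Lemma 3.** *Fix $\theta$ and the data. Suppose that $\mathsf L_{m,n}-\mathsf L_n\ge m^{-1}\sum_{j=1}^mf(U_j)$, where $f(U_1)$ has mean zero and takes values in an interval of length $\ell$. Then $\log w(\theta)\le\omega^2\ell^2/(8m)$.*

*Proof.* Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2) states that such a variable satisfies $\mathbb Ee^{tf(U_1)}\le e^{t^2\ell^2/8}$ for all real $t$. Take $t=-\omega/m$ and use independence. $\square$

## C Proofs of Main Results

### C.1 Theorem 1

*Proof.* Put $g=e^{-\omega\mathsf L_n}$, $\bar g=\mathbb E_Ue^{-\omega\mathsf L_{m,n}}$ and $\kappa=\min\{\kappa_1,\kappa_2\}$. Note that $\mathsf L_n=\lim_m\mathbb E_U\mathsf L_{m,n}\ge0$.

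On $[0,\infty)$, the first two derivatives of $e^{-x}$ are at most one in absolute value. Compare both $\bar g$ and $g$ with $e^{-\omega\mathbb E_U\mathsf L_{m,n}}$, using Taylor's theorem for the former and the mean value theorem for the latter. This gives

$$
|\bar g-g|\le\tfrac12\omega^2\operatorname{Var}_U\mathsf L_{m,n}+\omega|\mathbb E_U\mathsf L_{m,n}-\mathsf L_n|\le C'\sigma_n^2m^{-\kappa}.
$$

Hence $|\overline Z-Z_n|\le C'\Pi(\sigma_n^2)m^{-\kappa}$. The identity $\overline Z(\overline\pi-\pi_n)=(\bar g-g)\pi-(\overline Z-Z_n)\pi_n$ now yields

$$
\int\|\theta\|^\xi|\overline\pi-\pi_n|\,\mathrm d\theta\le\frac{C'm^{-\kappa}}{\overline Z}\Big\{\Pi(\|\theta\|^\xi\sigma_n^2)+\Pi(\sigma_n^2)\,\Pi_n(\|\theta\|^\xi)\Big\}.
$$

The term in braces is finite by Assumption 2, and $\overline Z\to Z_n>0$. $\square$

### C.2 Theorem 2

*Proof.* **Step 1: the exact measure.** On $\mathcal B_n$, Assumption 5 gives $\mathsf L_n\le n\mathsf L(\theta_0)+\sqrt n(\alpha_1+T_n\gamma)$. By Assumption 4(1) and Jensen's inequality,

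$$
Z_n\ge\Pi(\mathcal B_n)\,\Pi(e^{-\omega\mathsf L_n}\mid\mathcal B_n)\ge\exp\{-\omega n\mathsf L(\theta_0)-\omega\sqrt nA_n\}.
$$

Set $X=\omega\{nR-\sqrt n(A_n+T_n\gamma)\}$. Since $\mathsf L_n\ge n\mathsf L-\sqrt n\,T_n\gamma$ everywhere, it follows that $\pi_n\le e^{-X}\pi$. Therefore $\Pi_n(e^X)\le1$.

**Step 2: the change of measure.** Jensen's inequality gives $\Pi_n(w)\ge e^{-\omega b_n}$. By (1) and Cauchy–Schwarz, every measurable $f\ge0$ satisfies

$$
\overline\Pi(f)=\frac{\Pi_n(wf)}{\Pi_n(w)}\le V_n\,\Pi_n(f^2)^{1/2}.
$$

**Step 3: two choices of $f$.** Taking $f=\gamma$ shows that $\overline\Pi(\gamma)$ is finite and at most the minimum in (3). In particular, the negative part of $X$ is $\overline\Pi$-integrable. Taking $f=e^{X/2}$ and using Jensen's inequality once more,

$$
\overline\Pi(X)\le2\log\overline\Pi(e^{X/2})\le2\log V_n .
$$

Substituting the definition of $X$ proves (3).

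For (4), Assumption 5 gives $A_n=O_p(1)$, and Assumptions 1(1) and 4(2) give $b_n=O_p(1)$. Under Assumption 6(1), $V_n=O_p(\sqrt n/r_n)$, and we use $\log V_n\le V_n$. Under Assumption 6(2), $\sup\gamma<\infty$ and $(\log V_n)^+=O_p(n/r_n)$. In either case, (3) shows that $r_n\overline\Pi(R)=O_p(1)$, which implies (4). $\square$

### C.3 Corollary 1

*Proof.* By the separation condition in Assumption 3, the set $\{R\le M_n/r_n\}$ eventually lies in the neighbourhood where $\|\theta-\theta_0\|\le cR^\alpha$. The set in the statement is then contained in $\{R>M_n/r_n\}$. By Markov's inequality, its mass is at most $r_n\overline\Pi(R)/M_n=O_p(1/M_n)$. $\square$

## D Applications

### D.1 Lemma 1

*Proof.* Let $\mu_*$ be the embedding of the law of $y_1$. All embeddings have norm at most $\sqrt K$, so independence gives

$$
\mathbb E_{P_0}\|\mu_n-\mu_*\|_{\mathcal H}^2\le K/n,\qquad\mathbb E_U\|\hat\mu-\mu_\theta\|_{\mathcal H}^2\le K/m .
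$$

Factoring differences of squares, we find that for all $\theta$,

$$
\big|\mathsf L_n/n-\|\mu_\theta-\mu_*\|_{\mathcal H}^2\big|\le4\sqrt K\|\mu_n-\mu_*\|_{\mathcal H},\qquad
|\mathsf L_{m,n}-\mathsf L_n|\le4n\sqrt K\|\hat\mu-\mu_\theta\|_{\mathcal H}.
$$

The first bound identifies $\mathsf L=\|\mu_\theta-\mu_*\|_{\mathcal H}^2$ and proves Assumption 5. The second bounds the variance by $16K^2n^2/m$. Next,

$$
\mathsf L_{m,n}-\mathsf L_n=2n\langle\mu_\theta-\mu_n,\hat\mu-\mu_\theta\rangle_{\mathcal H}+n\|\hat\mu-\mu_\theta\|_{\mathcal H}^2 .
$$

The first term is an average of $m$ independent centred variables. Each lies in an interval of length $8nK$, because $|\langle\mu_\theta-\mu_n,k(\cdot,u)\rangle_{\mathcal H}|\le2K$. The second term is nonnegative, with mean at most $Kn/m$. This proves the bias bound, and Lemma 3 gives the bound on $W_n$. $\square$

### D.2 Lemma 2

*Proof.* The error $\mathsf L_{m,n}-\mathsf L_n$ is an average of $m$ independent centred variables, each lying in an interval of length $nK$. This gives Assumption 1 and $b_n=0$, and Lemma 3 bounds $W_n$. Further,

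$$
\mathsf L_n(\theta)-n\mathsf L(\theta)=-\Big(1+\frac1\beta\Big)\sum_{i=1}^n\big\{p_\theta^\beta(y_i)-\mathbb E_{P_0}p_\theta^\beta(y_1)\big\}.
$$

A class of square-integrable functions indexed by a bounded subset of $\mathbb R^d$ is Donsker if it is Lipschitz in the index with a square-integrable Lipschitz constant (van der Vaart, 1998, Theorem 19.5 and Example 19.7). Hence the supremum over $\theta$ of the absolute value of this sum is $O_p(\sqrt n)$. This is Assumption 5 with $\gamma=1$. $\square$
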